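# Cost-Independent Embeddings of the Traveling Salesman Problem in a Markov Decision Process Need $2^{\Theta(\sqrt N)}$ States to Reach the Held–Karp Bound

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines how many states a Markov Decision Process (MDP) must have if its linear program is to be as strong as the Held–Karp relaxation of the $N$-city Traveling Salesman Problem (TSP). Filar and Krass [7] obtained a relaxation from an MDP with one state per city, by constraining how often each city is visited. We keep two features of their method: the law of motion does not depend on the costs, and the visit frequencies are the only side constraints. The process is otherwise arbitrary, provided that every tour can be followed with probability one.

Within this class, $2^{\Theta(\sqrt N)}$ states are necessary and sufficient to imply all subtour constraints. Random transitions are essential, since a deterministic law of motion needs $2^{\Theta(N)}$ states. If a fraction $1-\eta$ of the Held–Karp bound suffices, where $0<\eta\le1/4$, then the logarithm of the least number of states is $\min\{1/\eta,\sqrt N\}$ up to powers of $\log N$. In particular, a process of quasi-polynomial size has integrality gap at most $3/2+o(1)$ for symmetric metric costs, whereas the gap of [7] is unbounded. No process of polynomial size in the class matches the Held–Karp bound.

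These results relate to earlier work as follows.

- The discounted successors of [7], such as [5] and [6], also have one state per city.
- Larger state spaces occur in $n$-path bounds and cycle elimination [10, 11], state-space relaxation [4], and decision diagrams with Lagrangian penalties [3]. All are deterministic. We know of no earlier TSP relaxation of this kind in which chance is used to enforce subtour constraints.
- The $ng$-routes of [2] are chosen using the costs, and so fall outside our class. You [20] obtains a factor-three guarantee for suitably chosen $ng$-sets under symmetric costs, and an exponential state lower bound specific to $ng$-sets.
- The lower bounds for extended formulations [14] and pure dynamic programs [12] concern exact solution of the TSP. Extension complexity cannot give our bound, because the Held–Karp relaxation has a formulation of polynomial size [19].
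- Our constructions borrow color-coding [1], reservoir sampling [17], and the public-coin idea of spot-checking a claim that a set is large [9]. The lower bound starts from the cut-and-paste argument of communication complexity. It ends by combining the Borsuk–Ulam theorem with a random projection, a standard device in integral geometry.

## 2. Definitions and Preliminaries

The cities are $E=\{1,\dots,N\}$ with $N\ge3$. City 1 is home, and $V=E\setminus\{1\}$.

Consider an MDP $\Gamma$ with finite state set $Z$, finite action sets $A(z)$, and law of motion $p_{zaz'}$. Each state has a location $\mathrm{loc}(z)\in E$, and the initial state $z_1$ is located at home. A transition that changes the location is a *move*. All other transitions are free.

We call $\Gamma$ an *embedding* if every tour has a policy with the following property. Started at $z_1$, with probability one it makes exactly the $N$ moves of that tour and ends at $z_1$, and it does so in finite expected time. Policies may depend on the history. The embedding is *deterministic* if every $p_{zaz'}$ is 0 or 1.

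For $x\ge0$ indexed by state-action pairs and for $i\ne j$, put
$$y_{ij}=\sum_{\mathrm{loc}(z)=i}\ \sum_{a\in A(z)}\ \sum_{\mathrm{loc}(z')=j}x_{za}\,p_{zaz'} .$$
Let $P(\Gamma)$ be the set of all $y$ that arise from an $x\ge0$ satisfying
$$\sum_{a}x_{z'a}=\sum_{z,a}x_{za}p_{zaz'}\quad(z'\in Z),\qquad\qquad \sum_{i\ne j}y_{ij}=1\quad(j\in E).\tag{2.1}$$
The relaxation given by $\Gamma$ minimizes $\sum c_{ij}y_{ij}$ over $P(\Gamma)$. Frequencies are thus counted per round trip. The unperturbed process of [7] is the case $Z=E$. Its $\epsilon$-perturbation is treated in Remark 4.1.

For nonempty $C\subseteq V$ write $y(C)=\sum_{i\notin C,\,j\in C}y_{ij}$. We call $\Gamma$ *$\eta$-accurate* if
$$y(C)\ge1-\eta\qquad\text{for all } y\in P(\Gamma)\text{ and all nonempty }C\subseteq V .$$
So $\Gamma$ is $0$-accurate exactly when it implies every subtour constraint. Let $S(N,\eta)$ be the least number of states of an $\eta$-accurate embedding.

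The following known results will be needed. Norms without a subscript are Euclidean.

**Theorem 2.1**

*(i) (Parsimonious property [8].) For symmetric metric costs, the Held–Karp bound is the least cost of a nonnegative edge vector that gives every cut weight at least 2.*

*(ii) (Borsuk–Ulam; see [13].) Every continuous odd map from the unit sphere of $\mathbb R^r$ to $\mathbb R^{r-1}$ has a zero.*

*(iii) ([15, Corollary 2.4].) There is a constant $c_0\in(0,1]$ such that, if $W$ has $j$ orthonormal rows and $X$ is a uniformly random sign vector, then $\Pr(\|WX-w\|<\sqrt j/2)\le2e^{-c_0j}$ for every $w$.*

*(iv) (Sauer–Shelah [16].) For every family of more than $\sum_{i<r}\binom ni$ subsets of an $n$-set, there is an $r$-set $\Omega$ each of whose subsets is the intersection of $\Omega$ with a member of the family.*

**Proposition 2.1** *For $0\le\eta<1$, an embedding is $\eta$-accurate if and only if its value is at least $1-\eta$ times the Held–Karp bound for all symmetric metric costs, zero distances being allowed.*

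**Proof:** By (2.1), $y$ is a circulation. If $\Gamma$ is $\eta$-accurate, the vector $(y_{ij}+y_{ji})/(1-\eta)$ gives every cut weight at least 2, and Theorem 2.1(i) applies. Conversely, suppose $y(C)<1-\eta$. Give cost 1 to the edges between $C$ and its complement, and cost 0 to the others. Then the Held–Karp bound is 2, while $y$ costs $2y(C)$. □

## 3. Embeddings with a Random Law of Motion

Each process in this section visits cities $w_1,\dots,w_{N-1}\in V$, possibly with repetitions, and then moves to $z_1$. The indices are called *positions*. A state records the position, the current city, and enough further data to enforce some rules. In every case a controller who follows a given tour will be able to obey the rules with certainty.

A breach of the rules leads to a state with no action. We repeatedly delete all states with no action and all actions that can lead to a deleted state. The policies that follow tours survive this pruning, and every surviving policy obeys the rules with probability one.

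Apart from the return to $z_1$, the processes are acyclic. Hence a solution of (2.1) is the vector of expected state-action counts in one round trip of the stationary policy $x_{za}/\sum_{a'} x_{za'}$. This policy visits each city once on average, and $y(C)$ is its expected number of entries into $C$.

A *stay* in $C$ is a maximal sequence of consecutive visits to $C$.

**Lemma 3.1** *If the rules force any $k+1$ consecutive cities $w_t$ to be distinct, then $y(C)\ge1$ whenever $1\le|C|\le k$.*

**Proof:** Every stay in $C$ has at most $|C|$ visits, and the expected total number of visits to $C$ is $|C|$. □

Large sets need a different mechanism. The controller announces a tour and is bound to a few of its cities, which act as markers. Either $C$ contains a marker, or the markers break $C$ into pieces. In the second case a random check forces at least one entry into $C$ on average.

**Proposition 3.1** *There is a $0$-accurate embedding with $2^{O(\sqrt N)}$ states.*

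**Proof:** Let $b=\lceil\sqrt N\rceil$ and choose a prime $q$ with $4b\le q\le8b$. Identify $V$ with a subset of the affine plane $\mathbb F_q^2$. We need two families.

First, a tour has $k=\lfloor (N-1)/b\rfloor\le b$ disjoint blocks of $b$ consecutive cities of $V$, counted from its start. If $k$ cities are drawn independently and uniformly from $V$, they fall one in each block with probability
$$k!\,\big(b/(N-1)\big)^k\ge(2e)^{-k}.$$
By a union bound over tours, there is a family $\mathcal M$ of at most $\lceil(2e)^bN^2\rceil$ sets of size $k$ such that every tour has a member meeting each of its blocks. Such a member cuts the rest of $V$, in tour order, into *gaps* of fewer than $2b$ cities.

Second, a random map $V\to\{1,\dots,4q\}$ is injective on a given set of at most $4q$ cities with probability at least $e^{-4q}$. So there is a family $\mathcal H$ of at most $\lceil e^{4q}N\rceil$ such colorings that contains an injective one for each such set.

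The first action names a tour and a set $M\in\mathcal M$ meeting each of its blocks. A line of the plane is then drawn uniformly at random. Let $T$ consist of the cities of $V\setminus M$ that lie on the line and are the only city of their gap on it. The next state records $M$, the line and $T$. The named tour is forgotten. There are two rules.

1. Every city of $M\cup T$ must be visited, and between any two visits to $T$ there must be a visit to $M$.
2. A window of $4q$ positions starts at every position congruent to 1 modulo $2q$. As it starts, the controller chooses a coloring in $\mathcal H$. The cities visited in the window must have distinct colors.

A controller who follows the named tour can obey both. Rule 1 is enforced by recording the visited part of $M\cup T$ and one further bit. Rule 2 is enforced by recording the colorings, and the colors used, in at most two open windows. Since $T$ lies on a line of $q$ points, there are $2^{O(b)}$ states in all.

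By Rule 2, any $2q+1$ consecutive cities are distinct. So Lemma 3.1 covers $|C|\le2q$.

Let $|C|>2q$, and condition on the first action. If $C$ meets $M$, then $C$ is entered with certainty. Otherwise Rule 1 forces at least $|C\cap T|$ entries. A random line contains a given point with probability $1/q$, and two given points with probability $1/(q(q+1))$. Each city of $C$ therefore lies in $T$ with probability at least
$$\frac1q-\frac{2b}{q(q+1)}\ge\frac1{2q}.$$
So the conditional expected number of entries is at least $|C|/(2q)>1$. □

This process has factorially many actions at $z_1$. The following device keeps the action sets small.

An *audit* of disjoint intervals of positions $I_1,\dots,I_k$ is a sequence of free transitions made before the first of those positions. The cities of $V$ are presented in increasing order, and the controller assigns each to one interval or to none. Interval $I_i$ must receive exactly $|I_i|$ cities. Each interval keeps one *sample*, which is replaced by its $n$-th assigned city with probability $1/n$. The final sample of $I_i$ must be visited during $I_i$.

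An audit multiplies the number of states by $N^{O(k)}$. A controller following a tour passes it by assigning the cities truthfully.

**Lemma 3.2** *Fix $C\subseteq V$, a policy, and the history before an audit.*

*(i) If all $|I_i|\le g$ and every city of $C$ must be assigned, then the expected number of final samples in $C$ is at least $|C|/g$.*

*(ii) If all $|I_i|=g$ and $J$ is a fixed set of indices, then the final samples of the $I_i$, $i\in J$, all lie in $C$ with probability at most $\exp(|C|/g-|J|)$.*

**Proof:** (i) The $n$-th city assigned to $I_i$ becomes its final sample with conditional probability
$$\frac1n\prod_{n<n'\le|I_i|}\Big(1-\frac1{n'}\Big)=\frac1{|I_i|},$$
whatever the later choices are.

(ii) Let $n_i$ be the number of cities assigned to $I_i$ so far. Put $X_i=1-n_i/g$ if the current sample of $I_i$ is outside $C$, and $X_i=1$ otherwise. Assigning a city of $C$ to $I_i$ leaves the conditional expectation of $X_i$ unchanged. Assigning any other city makes it $X_i-1/g\le e^{-1/g}X_i$.

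Let $\nu$ count the cities outside $C$ assigned so far to the intervals indexed by $J$. Then $e^{\nu/g}\prod_{i\in J}X_i$ is a supermartingale starting at 1. At the end the product is the indicator of the event in question, and $\nu\ge g|J|-|C|$. □

**Proposition 3.2** *There is a $0$-accurate embedding with $N^{O(\sqrt N)}$ state-action pairs.*

**Proof:** Let $b=\lceil\sqrt N\rceil$. The controller names distinct cities that must be visited at positions $b,2b,\dots$. Call this set $M$. The intervals formed by the other positions are then audited using only $V\setminus M$, so that all of these cities must be assigned. The state also records the last $b$ cities, and a move to any of them is forbidden.

Lemma 3.1 covers $|C|\le b$. If $C$ meets $M$, it is entered with certainty. Otherwise the samples in $C$ are visited in different stays, and Lemma 3.2(i) gives at least $|C|/b$ entries on average. □

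**Proposition 3.3** *For $N^{-1/2}\le\eta\le1/4$ there is an $\eta$-accurate embedding with $\exp(O(\eta^{-1}\ln^3N))$ state-action pairs.*

**Proof:** Let $L=\lceil3\ln N\rceil$. For each power of two $\ell<2N$, including 1, put
$$g_\ell=\max\Big\{1,\Big\lfloor\frac{\eta\ell}{4(L+2)}\Big\rfloor\Big\}.$$
Start a window of $4\ell$ positions at each position congruent to 1 modulo $2\ell$, truncating it at $N-1$. Divide the window into intervals of length $g_\ell$, ignore any remainder, and audit these intervals as the window starts. Each audit has $O(L/\eta)$ intervals, and $O(\log N)$ windows are open at a time. This gives the stated size.

Given $C$, choose $\ell$ with $\ell/2<|C|\le\ell$. Put $g=g_\ell$ and $n=\lfloor(1+\eta/2)|C|\rfloor+1\le2\ell$. Any $n$ consecutive positions lie in one window of this scale.

If $g=1$, these positions carry distinct cities, which cannot all be in $C$. If $g>1$, they contain a set $J$ of at least $n/g-2$ audited intervals, and
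$$|J|-\frac{|C|}g\ge\frac{\eta|C|}{2g}-2\ge L .$$
By Lemma 3.2(ii), they all carry cities of $C$ with probability at most $N^{-3}$.

Thus, except with probability $N^{-2}$, every stay in $C$ has at most $(1+\eta/2)|C|$ visits. Counting expected visits gives
$$|C|\le(1+\eta/2)\,|C|\,y(C)+1/N .$$
Since $N\ge16$, we have $1/N\le\eta/2$. Hence $y(C)\ge(1-1/N)(1-\eta/2)\ge1-\eta$. □

## 4. A Lower Bound on the Number of States

Throughout this section $\Gamma$ is an $\eta$-accurate embedding with $S$ states, $0\le\eta\le1/4$, and $s=\ln(NS)$. Every city is the location of some state, so $s\le2\ln S$.

We attach a dual vector to each set $C$. Along a chain of sets, these vectors have few large singular values. For disjoint sets within a suitable $\Omega\subseteq V$, they are well separated. The Borsuk–Ulam theorem shows that the two properties conflict when $s$ and $\eta$ are both small.

Fix a policy for each tour. If $\Gamma$ is deterministic, take it to be nonrandomized, by keeping one of its trajectories.

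A *cut tour* $\tau$ is a tour together with a number $m\in\{0,\dots,N-1\}$. Let $F_\tau\subseteq V$ be the set of cities reached in its first $m$ moves. Let $Q_\tau$ be the random pair consisting of $m$ and the state just after the $m$-th move ($z_1$ if $m=0$). There are at most $e^s$ such pairs. We say that $\tau$ *admits* $q$ if $\Pr(Q_\tau=q)>0$.

If $\tau$ and $\tau'$ admit a common pair, let $\tau*\tau'$ be the walk made of the first $m$ moves of $\tau$ and the last $N-m$ moves of $\tau'$. Its vector of visits to $V$ is $\mathbf 1+\mathbf 1_{F_\tau}-\mathbf 1_{F_{\tau'}}$. Write $e_C(\tau*\tau')$ for its number of entries into $C$.

**Lemma 4.1** *For every nonempty $C\subseteq V$ there is $\lambda^C\in\mathbb R^V$ with the following property. Let $(\tau,Q,\tau')$ be random. Suppose that, given $\tau$, the pair $Q$ has the law of $Q_\tau$, and that $\tau'$ admits $Q$ almost surely. Then*
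$$\mathbb E\,e_C(\tau*\tau')+\lambda^C\cdot\mathbb E\big[\mathbf 1_{F_{\tau'}}-\mathbf 1_{F_\tau}\big]\ge1-\eta.\tag{4.1}$$

**Proof:** For each cut tour and each pair it admits, fix a history of positive probability that leads to that pair.

Take a fixed $\tau$ and a map $q\mapsto\tau'(q)$, where $\tau'(q)$ admits $q$. These define a policy: follow $\tau$ up to the cut, observe $q$, and continue the policy of $\tau'(q)$ as though its fixed history had occurred. There are finitely many such policies. Each ends at $z_1$ in finite expected time, so its expected state-action counts satisfy the first equations of (2.1).

A mixture of these policies with $\mathbb E[\mathbf 1_{F_\tau}-\mathbf 1_{F_{\tau'}}]=0$ satisfies all of (2.1). It therefore enters $C$ at least $1-\eta$ times on average. Such mixtures exist, since we may take $\tau'=\tau$. Linear programming duality now gives $\lambda^C$ such that (4.1) holds for each of the policies. Every triple in the statement is a mixture of them. □

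Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, extended by zeros, and put $K_1=16/c_0$.

**Lemma 4.2** *Let $C_1\subset\dots\subset C_t$ be nonempty subsets of $V$ with $t\le r$, and let $\Lambda$ have rows $\lambda^{C_i}$. Then*
$$\sigma_j(\Lambda)\le K_1\eta\,(r/j)^{3/2}\qquad\text{for all }j\ge K_1s .$$

**Proof:** Divide $V$ into the layers $V\setminus C_t,\ C_t\setminus C_{t-1},\dots,C_1$. For $F\subseteq V$, let $\tau_F$ visit $F$ layer by layer in this order, and then visit $V\setminus F$ in the opposite order of layers. Cut it after $F$.

In any walk $\tau_F*\tau_{F'}$ the visits to $C_i$ are consecutive. Hence $e_{C_i}(\tau_F*\tau_{F'})\le1$ for every $i$.

For each pair $q$ admitted by some $\tau_F$, put
$$\mu_i(q)=\min\{\lambda^{C_i}\cdot\mathbf 1_{F'}:\ \tau_{F'}\text{ admits }q\}.$$
Apply (4.1) with $\tau=\tau_F$, and with $\tau'$ attaining this minimum. The nonnegative variable $\lambda^{C_i}\cdot\mathbf 1_F-\mu_i(Q_{\tau_F})$ then has expectation at most $\eta$. Summing over $i$, we find for every $F$ a pair $q$ with
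$$\Lambda\mathbf 1_F=\mu(q)+u,\qquad u\ge0,\qquad\|u\|_1\le\eta r.\tag{4.2}$$

Fix $j\ge K_1s$ with $\sigma_j>0$, and let $\delta=c_0/4$. If $\eta>0$, round the coordinates of $u$ down to multiples of $\theta=\eta r^2/(\delta j)^2$. With $v=\lfloor(\delta j)^2/r\rfloor$, the number of possible results is at most
$$\binom{t+v}t=\sum_k\binom tk\binom vk\le\Big(\sum_k\frac{(tv)^{k/2}}{k!}\Big)^2\le e^{2\delta j}.$$
The rounding error has norm at most $\rho=\sqrt{\theta\eta r}=\eta r^{3/2}/(\delta j)$. So the points $\Lambda\mathbf 1_F$ are covered by at most $e^{s+2\delta j}$ closed balls of radius $\rho$. By (4.2) this also holds for $\eta=0$, with $\rho=0$.

Choose $F$ uniformly and let $X=2\cdot\mathbf 1_F-\mathbf 1$. Let the rows of $W$ be the first $j$ right singular vectors of $\Lambda$. Then $W=T\Lambda$ for a matrix $T$ of operator norm $1/\sigma_j$. Hence $WX$ lies in some fixed ball of radius $2\rho/\sigma_j$ with probability at least
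$$e^{-s-c_0j/2}>2e^{-c_0j}.$$
Theorem 2.1(iii) forces $2\rho/\sigma_j\ge\sqrt j/2$, which is the assertion. □

A *split* of an $r$-set $\Omega\subseteq V$ is a division of $\Omega$ into a first and a second ordered list, one of which may be empty. There are $(r+1)!$ splits. The $r$ *vectors of the split* are

- $\lambda^C$, for the nonempty initial segments $C$ of the first list, and
- $-\lambda^D$, for the nonempty initial segments $D$ of the second list.

Call the split *pointed* if some $h\in\mathbb R^V$ with $\|h\|\le2\sqrt r$ has inner product at least $1/2$ with each of these vectors.

**Lemma 4.3** *There is an $r$-set all of whose splits are pointed, provided that either*

*(a) $N-1\ge r\lceil8s\rceil$, or*

*(b) $\Gamma$ is deterministic, $r\ge2s$ and $N-1\ge4r$.*

**Proof:** (a) Take disjoint $r$-sets $\Omega_1,\dots,\Omega_R\subseteq V$ with $R=\lceil8s\rceil$. Suppose each has a split that is not pointed, and fix these splits.

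For $\xi\in\{\pm1\}^R$ define a cut tour $\tau_\xi$ as follows. Before the cut, for $k=1,\dots,R$ in turn, it traverses the first list of $\Omega_k$ if $\xi_k=1$ and the second list otherwise. After the cut it traverses the other $R$ lists, and then the remaining cities. Each nonempty initial segment of a list is entered exactly once. Write $F_\xi$ for $F_{\tau_\xi}$.

Let $\xi$ be uniform and, given $\xi$, let $Q$ have the law of $Q_{\tau_\xi}$. The coordinates of $\xi$ are independent, so the mutual informations, in nats, satisfy
$$\sum_kI(\xi_k;Q)\le H(Q)\le s .$$
Choose $k$ with $I(\xi_k;Q)\le1/8$. Let $\Delta$ be the total variation distance between the laws of $Q$ given $\xi_k=1$ and given $\xi_k=-1$. Pinsker's inequality gives $I(\xi_k;Q)\ge\Delta^2/2$, so $\Delta\le1/2$.

We can therefore couple $(\xi^+,Q^+)$ and $(\xi^-,Q^-)$, distributed as $(\xi,Q)$ given $\xi_k=1$ and $\xi_k=-1$, so that the event $\mathcal E=\{Q^+=Q^-\}$ has probability $\omega\ge1/2$. Put
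$$h=\mathbb E\big[\mathbf 1_{F_{\xi^+}}-\mathbf 1_{F_{\xi^-}}\ \big|\ \mathcal E\big].$$

Let $C$ be a nonempty initial segment of the first list of $\Omega_k$. Apply (4.1) with $\tau=\tau_{\xi^-}$, taking $\tau'=\tau_{\xi^+}$ on $\mathcal E$ and $\tau'=\tau$ otherwise. The walk avoids $C$ on $\mathcal E$ and enters it once otherwise. Thus
$$1-\omega+\omega\,\lambda^C\cdot h\ge1-\eta,$$
and so $\lambda^C\cdot h\ge1/2$. Exchanging the two signs gives $-\lambda^D\cdot h\ge1/2$ for the initial segments $D$ of the second list.

On $\Omega_l$ the entries of $\mathbf 1_{F_\xi}$ are $(1\pm\xi_l)/2$. Hence
$$\|h\|^2=\frac r4\,\big\|\mathbb E[\xi^+-\xi^-\mid\mathcal E]\big\|^2 .$$
The coordinates of $\xi^+$ are orthonormal random variables, one of them constant. Bessel's inequality, applied to the indicator of $\mathcal E$, gives $\|\mathbb E[\xi^+\mid\mathcal E]\|^2\le1/\omega\le2$. The same holds for $\xi^-$. So $\|h\|^2\le2r$, and the split of $\Omega_k$ is pointed, a contradiction.

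(b) Take $U\subseteq V$ with $|U|=4r$. For each $F\subseteq U$ choose a cut tour $\tau$ with $F_\tau=F$. The number of these that share the most common pair $q$ is at least
$$16^re^{-s}\ge(16/\sqrt e)^r>(256/27)^r\ge\sum_{i\le r}\binom{4r}i .$$
Let $\Omega$ be the $r$-set that Theorem 2.1(iv) provides for the corresponding sets $F$.

Given a split of $\Omega$, choose two of these sets, $F^+$ and $F^-$, that meet $\Omega$ exactly in the first and the second list. Joining the two cut tours in one order avoids the first list, and joining them in the other order avoids the second. By (4.1), the vector $h=\mathbf 1_{F^+}-\mathbf 1_{F^-}$ has inner product at least $1-\eta$ with each vector of the split. Also $\|h\|^2\le4r$. □

**Lemma 4.4** *Let $v_1,\dots,v_r$ be the vectors of a pointed split, and let $\sigma_j$ be the singular values of their matrix. Let $G:\mathbb R^V\to\mathbb R^{r-1}$ have independent standard Gaussian entries. For every integer $0\le d<r$,*
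$$\Pr\big(0\in\mathrm{conv}\{Gv_1,\dots,Gv_r\}\big)\le2(8e)^r\prod_{j=d+1}^r\sigma_j .$$

**Proof:** Let $H$ be the span of the $v_i$. Pointedness keeps 0 out of their convex hull. If $\dim H<r$, then $G$ is almost surely injective on $H$, and the probability is zero.

Otherwise the kernel of $G$ in $H$ is a uniformly random line. The probability is then twice the fraction of the unit ball of $H$ that lies in the cone generated by the $v_i$.

Write $H=H_1\oplus H_2$, where $H_1$ is spanned by the first $d$ singular vectors in $H$ and $H_2$ by the remaining $m=r-d$. Let $\pi$ be the orthogonal projection onto $H_2$, and put $B=\mathrm{conv}\{0,\pi v_1,\dots,\pi v_r\}$.

By Carathéodory's theorem, in the form that keeps one prescribed vertex, $B$ is covered by the simplices spanned by 0 and $m$ of the $\pi v_i$. By the Cauchy–Binet formula, each corresponding determinant is at most $\prod_{j>d}\sigma_j$ in absolute value. Therefore
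$$\mathrm{vol}(B)\le\frac{2^r}{m!}\prod_{j>d}\sigma_j .$$

If $w=\sum\alpha_iv_i$ with $\alpha\ge0$ and $\|w\|\le1$, then $\sum\alpha_i\le2h\cdot w\le4\sqrt r$. So the part of the cone in the unit ball lies in the product of the unit ball of $H_1$ with $4\sqrt r\,B$.

Let $\kappa_j$ be the volume of the unit ball of $\mathbb R^j$. We have
$$\kappa_j/\kappa_{j-1}=\int_{-1}^1(1-x^2)^{(j-1)/2}\,dx\ge j^{-1/2},$$
so $\kappa_d/\kappa_r\le r^{m/2}$. The fraction is consequently at most
$$r^{m/2}(4\sqrt r)^m\,\frac{2^r}{m!}\prod_{j>d}\sigma_j\le(8e)^r\prod_{j>d}\sigma_j ,$$
where we used $r^m/m!\le e^r$. □

**Proposition 4.1** *There is an absolute constant $K_2$ with the following property. Let $d=\lceil2K_1s\rceil$, and let $r>d$ be an integer. Suppose that $N-1\ge r\lceil8s\rceil$, or that $\Gamma$ is deterministic and $N-1\ge4r$. Then*
$$\eta\ge(K_2r)^{-r/(r-d)}.$$

**Proof:** Take $\Omega$ from Lemma 4.3. Set $\lambda^\emptyset=0$, and for $x\in\mathbb R^\Omega$ define
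$$\Phi(x)=\int_0^\infty\Big(\lambda^{\{i:\,x_i>t\}}-\lambda^{\{i:\,-x_i>t\}}\Big)\,dt .$$
This map is continuous and odd.

Given $x\ne0$, form a split by listing the nonnegative coordinates first and the negative ones second, each in decreasing order of absolute value. Then $\Phi(x)$ is a nonnegative combination of the vectors of this split, with coefficients not all zero.

For every $G$, Theorem 2.1(ii) gives a unit vector $x$ with $G\Phi(x)=0$. So the event in Lemma 4.4 always occurs for at least one of the $(r+1)!$ splits.

The matrix of a split consists of two blocks, each of which is, up to sign, a matrix as in Lemma 4.2. Weyl's inequality $\sigma_{2i-1}(M+M')\le\sigma_i(M)+\sigma_i(M')$, with $i=\lceil j/2\rceil$, therefore gives
$$\sigma_j\le6K_1\eta\,(r/j)^{3/2}\qquad(j>d).$$
Since $\prod_{j\le r}(r/j)\le e^r$, a union bound over the splits yields
$$1\le(r+1)!\cdot2(8e)^r\,e^{3r/2}\,(6K_1\eta)^{r-d}\le(K_2r)^r\eta^{r-d}$$
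for a suitable absolute constant $K_2$. □

The two sections now combine into the main theorem. All its bounds refer to embeddings as defined in Section 2, with no side constraints beyond (2.1).

**Theorem 4.1**

*(i) $S(N,0)=2^{\Theta(\sqrt N)}$.*

*(ii) There is an absolute constant $K$ such that, for $0<\eta\le1/4$,*
$$\frac{\min\{1/\eta,\sqrt N\}}{K\ln N}\ \le\ \ln S(N,\eta)\ \le\ K\min\{1/\eta,\sqrt N\}\ln^3N .$$
*The upper bound also holds for the number of state-action pairs.*

*(iii) The least number of states of a deterministic $0$-accurate embedding is $2^{\Theta(N)}$.*

**Proof:** The upper bounds in (i) and (ii) are Propositions 3.1–3.3. The upper bound in (iii) comes from the exact dynamic program, whose state is the current city together with the set of visited cities.

For $\eta=0$, take $r=2d$ in Proposition 4.1. Its conclusion is false, so its hypothesis fails. In general this gives $N\le2d\lceil8s\rceil=O(s^2)$. For deterministic $\Gamma$ it gives $N\le8d=O(s)$. Since $s\le2\ln S$, this proves (i) and (iii).

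For (ii), take $r=d(1+\lceil\ln N\rceil)$. If $N-1<r\lceil8s\rceil$, then $s=\Omega(\sqrt{N/\ln N})$. Otherwise $r\le N$ and $r/(r-d)\le1+1/\ln N$. Proposition 4.1 then gives $\eta=\Omega(1/r)=\Omega(1/(s\ln N))$. □

**Remark 4.1** The perturbation of [7] does not evade the lower bound as $\epsilon\to0$. It diverts every move out of a city of $V$ to $z_1$ with probability $\epsilon$. Constraints (C4)–(C5) of [7] then require each city to be visited, and to be chosen as a destination, with frequency at least
$$c(\epsilon)=(1-\epsilon)^{N-2}/d(\epsilon),\qquad d(\epsilon)=1+\sum_{k=2}^N(1-\epsilon)^{k-2}.$$

Our proof uses accuracy only for mixtures of $N$-move round trips that visit each city once on average. After perturbation, such a mixture makes $d(\epsilon)$ moves per round trip on average. It reaches each of its positions with probability at least $(1-\epsilon)^{N-2}$. It therefore satisfies (C4)–(C5), and its cost per round trip tends to the unperturbed cost.

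In the process of [7] itself, with $N\ge5$, let the walk alternate between cities 2 and 3 with probability $2/(N-1)$, starting at either with equal probability. Otherwise let it be a uniformly random walk on the remaining cities of $V$. This is a mixture of the above kind, and $y(\{2,3\})=2/(N-1)$. So the metric integrality gap of that relaxation is $\Omega(N)$ for small $\epsilon$.

## 5. Practical Considerations

For symmetric metric costs the optimal tour costs at most $3/2$ times the Held–Karp bound [18]. Proposition 3.3 with $\eta=1/\ln N$ thus gives, for large $N$, a linear program of quasi-polynomial size with integrality gap at most $3/2+o(1)$. Once its $N$ frequency constraints are dualized, each Lagrangian subproblem is solved by backward induction on an acyclic MDP.

These programs are not proposed as a way to compute the Held–Karp bound, which is already available in polynomial time. They measure what the embedding method can achieve through its state space alone. By Theorem 4.1(ii), an embedding with polynomially many states falls short of that bound by a fraction $\Omega(1/\ln^2N)$ on some instance with just two clusters of coincident cities. To avoid this loss at polynomial size one must leave the class, for example by adding constraints or by letting the process depend on the costs.

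Two questions are not settled here. One is whether polynomially many states suffice for a fixed $\eta>0$. The other is whether the $N^{O(\sqrt N)}$ state-action pairs of Proposition 3.2 can be reduced to $2^{O(\sqrt N)}$.

## 6. References

1. Alon, N., Yuster, R. and Zwick, U. (1995). Color-Coding. J. ACM, 42, pp. 844–856.
2. Baldacci, R., Mingozzi, A. and Roberti, R. (2011). New Route Relaxation and Pricing Strategies for the Vehicle Routing Problem. Oper. Res., 59, pp. 1269–1283.
3. Bergman, D., Cire, A. A. and van Hoeve, W.-J. (2015). Lagrangian Bounds from Decision Diagrams. Constraints, 20, pp. 346–361.
4. Christofides, N., Mingozzi, A. and Toth, P. (1981). State-Space Relaxation Procedures for the Computation of Bounds to Routing Problems. Networks, 11, pp. 145–164.
5. Eshragh, A., Filar, J. A., Kalinowski, T. and Mohammadian, S. (2020). Hamiltonian Cycles and Subsets of Discounted Occupational Measures. Math. Oper. Res., 45, pp. 713–731.
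6. Feinberg, E. A. (2000). Constrained Discounted Markov Decision Processes and Hamiltonian Cycles. Math. Oper. Res., 25, pp. 130–140.
7. Filar, J. A. and Krass, D. (1987). The Embedding of the Traveling Salesman Problem in a Markov Decision Process. Proc. 26th IEEE Conference on Decision and Control, Los Angeles.
8. Goemans, M. X. and Bertsimas, D. J. (1993). Survivable Networks, Linear Programming Relaxations and the Parsimonious Property. Math. Programming, 60, pp. 145–166.
9. Goldwasser, S. and Sipser, M. (1986). Private Coins versus Public Coins in Interactive Proof Systems. Proc. 18th ACM STOC, pp. 59–68.
10. Houck, D. J., Picard, J.-C., Queyranne, M. and Vemuganti, R. R. (1980). The Travelling Salesman Problem as a Constrained Shortest Path Problem: Theory and Computational Experience. Opsearch, 17, pp. 93–109.
11. Irnich, S. and Villeneuve, D. (2006). The Shortest-Path Problem with Resource Constraints and $k$-Cycle Elimination for $k\ge3$. INFORMS J. Comput., 18, pp. 391–406.
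12. Kluk, K. and Nederlof, J. (2025). Lower Bounds on Pure Dynamic Programming for Connectivity Problems on Graphs of Bounded Path-Width. arXiv:2512.23121.
13. Matoušek, J. (2003). Using the Borsuk–Ulam Theorem. Springer, Berlin.
14. Rothvoss, T. (2017). The Matching Polytope Has Exponential Extension Complexity. J. ACM, 64, Article 41.
15. Rudelson, M. and Vershynin, R. (2013). Hanson–Wright Inequality and Sub-Gaussian Concentration. Electron. Commun. Probab., 18, No. 82.
16. Sauer, N. (1972). On the Density of Families of Sets. J. Combin. Theory Ser. A, 13, pp. 145–147.
17. Vitter, J. S. (1985). Random Sampling with a Reservoir. ACM Trans. Math. Software, 11, pp. 37–57.
18. Wolsey, L. A. (1980). Heuristic Analysis, Linear Programming and Branch and Bound. Math. Programming Study, 13, pp. 121–134.
19. Wong, R. T. (1980). Integer Programming Formulations of the Traveling Salesman Problem. Proc. IEEE International Conference on Circuits and Computers, pp. 149–152.
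20. You, Z. R. (2026). What Should a Column Remember? An Anatomy of the $ng$-Route Relaxation. arXiv:2612.19839.
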